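\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\vep}{\varepsilon}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfs}{\mathbf s}
\newcommand{\bft}{\mathbf t}
\newcommand{\bfr}{\mathbf r}
\allowdisplaybreaks

\begin{document}
\title[Distance covariance and stochastic correlation]{Distance covariance for Brownian motions\\ with stochastic correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distance covariance of Matsui, Mikosch and Samorodnitsky is a series whose $k$th term compares two processes at $k$ random times. We ask how small it can be for two Brownian motions in a common filtration whose quadratic covariation has $L^2$-norm at least $\vep$. For a class of weight densities including the normal one, the answer is $\vep^{10}$ up to logarithmic factors, and it is the same for the first three terms alone. For the first two terms it is $\exp(-\vep^{-2+o(1)})$, and for the first term it is zero. Accordingly, such dependence can be detected from polynomially many pairs of paths observed at three uniform random times each, while with two times every test needs $\exp(\vep^{-2+o(1)})$ or more pairs in the worst case.
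\end{abstract}
\keywords{Distance covariance, Brownian motion, stochastic correlation, cumulant, test of independence}
\subjclass{Primary 62H20; Secondary 60J65 60G44 62G10}
\maketitle

\section{Distance covariance for Brownian motions in a common filtration}\label{sec:1}
Let $X$ and $Y$ be standard Brownian motions on $[0,1]$ with respect to the same filtration. We write $\mathcal B$ for the class of all such pairs, on arbitrary filtered probability spaces. By the Kunita--Watanabe inequality, their quadratic covariation has the form
\[
A(t)=[X,Y](t)=\int_0^t\rho(s)\,ds\,,\qquad |\rho|\le1\,,
\]
with a predictable \emph{stochastic correlation} $\rho$. By L\'evy's theorem, $X$ and $Y$ are independent exactly when
\[
\Delta=\Delta(X,Y)=\Big(\int_0^1\E[A(t)^2]\,dt\Big)^{1/2}
\]
vanishes.

Matsui, Mikosch and Samorodnitsky \cite{mms} measure the dependence of two processes by sampling them at the points of a unit rate Poisson process. For $\bfx\in[0,1]^k$ and $\bfs,\bft\in\R^k$ put
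\[
\psi(\bfx;\bfs,\bft)=\E\,\ex^{i\sum_j(s_jX(x_j)+t_jY(x_j))}-\E\,\ex^{i\sum_js_jX(x_j)}\;\E\,\ex^{i\sum_jt_jY(x_j)}\,.
\]
Given a positive probability density $g$ on $\R$ and $1\le K\le\infty$, define
\[
D_k=\int_{[0,1]^k}\int_{\R^{2k}}|\psi(\bfx;\bfs,\bft)|^2\prod_{j=1}^kg(s_j)g(t_j)\,d\bfs\,d\bft\,d\bfx\,,\qquad
T^{(K)}(X,Y)=\sum_{k=1}^K\frac{\ex^{-1}}{k!}\,D_k\,.
\]
Their \emph{distance covariance} is $T^{(\infty)}$. Lemma~1.1 in \cite{mms} says that it vanishes only under independence, and the remark following that lemma allows other weights in place of the Poisson probabilities, as long as infinitely many are positive. The first simulations in \cite{mms} concern pairs in $\mathcal B$ with constant $\rho$.

We want to know how far this lemma can be strengthened on $\mathcal B$. How large must the distance covariance of a dependent pair be, and how many terms of the series are needed? Both questions are about the function
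\[
\omega_K(\vep)=\inf\big\{T^{(K)}(X,Y):(X,Y)\in\mathcal B\,,\ \Delta(X,Y)\ge\vep\big\}\,.
\]
We assume throughout that
\begin{equation}\label{eq:g}
\mbox{$g$ is bounded away from zero near the origin, and}\quad\int_\R s^2g(s)\,ds<\infty\,.
\end{equation}
The letters $c,C$ stand for positive constants which depend at most on $g$ and may change from line to line.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:g} and write $\ell=\log(1/\vep)$. For all sufficiently small $\vep>0$,
\begin{gather}
\omega_1(\vep)=0\,,\label{eq:one}\\
\exp(-C\vep^{-2})\le\omega_2(\vep)\le\exp(-c\,\vep^{-2}\ell^{-3})\,,\label{eq:two}\\
c\,\vep^{10}\ell^{-28}\le\omega_K(\vep)\le\vep^{10}\ell^{3}\,,\qquad 3\le K\le\infty\,.\label{eq:three}
\end{gather}
\end{theorem}

Thus two time points characterize independence in $\mathcal B$, but the evidence they provide can be exponentially small. Three points give a power law, and the whole Poisson series does not improve its exponent.

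\begin{remark}
We comment on the scope of the theorem.\\
1. For constant $\rho\to0$, every $T^{(K)}$ is of the order $\Delta^2=\rho^2/3$. The simulated pairs of \cite{mms} are therefore far from the worst case.\\
2. On $\mathcal B$ the distance correlation of \cite{mms} is a constant multiple of $T^{(\infty)}$, so it has the same worst-case exponent $10$.\\
3. The common filtration is essential. Divide $[0,1]$ into $K+1$ equal intervals, and let $\xi_i,\xi_i'$ be the midpoint values of the bridges of $X,Y$ over the $i$th one. Give $(X,Y)$ the density $1+\prod_i\operatorname{sign}(\xi_i\xi_i')$ with respect to planar Wiener measure. Then $X,Y$ are dependent Brownian motions. However, $T^{(K)}=0$, because any $K$ times miss the interior of some interval. This is a version of the weak Brownian motions of F\"ollmer, Wu and Yor \cite{fwy}.\\
4. Condition \eqref{eq:g} holds for the normal density used in the simulations of \cite{mms}. The lower bounds need only its first half, and hence also hold for symmetric stable densities. We do not treat the infinite weight measures of \cite[Section~3]{mms}.
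\end{remark}

Distance covariance for vectors is due to Sz\'ekely, Rizzo and Bakirov \cite{srb}. For the version based on $L^2$-distances between paths, the characterization of independence was proved by Lyons \cite{lyons} and Dehling et al.\ \cite{dmmst}. Like Lemma~1.1 in \cite{mms}, these characterizations are qualitative. Boguslavskaya \cite{bog} showed that six frequency pairs at one time decide independence for bivariate L\'evy processes; within $\mathcal B$ this is the case of constant $\rho$. Zhu and Wang \cite{zw} discuss what can be tested about general processes when each path is observed only a few times.

The closest probabilistic work concerns processes which imitate Brownian motion. In \cite{fwy} all $k$-dimensional marginals are matched, with no martingale requirement. Martingales which match the one-dimensional marginals are known as fake Brownian motions; see Beiglb\"ock et al.\ \cite{blps} and the references there. Relation \eqref{eq:one} is a simple variant of these examples, obtained by mixing two diffusions as in Hobson \cite{hobson}. The new statements are \eqref{eq:two} and \eqref{eq:three}, for which we know of no earlier version.

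The lower bounds are derived in Section~\ref{sec:2} from identities for fourth moments. In Section~\ref{sec:3} we build the pairs which give the upper bounds; one construction serves for both \eqref{eq:two} and \eqref{eq:three}. Section~\ref{sec:4} contains the consequences for arbitrary tests of independence.

\section{Lower bounds for distance covariance}\label{sec:2}
\subsection{Fourth moments}
In this section $(X,Y)\in\mathcal B$, $\Delta\ge\vep$ and $\vep$ is small. We set $\rho=0$ outside $[0,1]$ and write $X(s,t]=X(t)-X(s)$, and likewise for $Y$ and $A$. For fixed $s$ the process
\[
Z(s,t)=X(s,t]\,Y(s,t]-A(s,t]\,,\qquad s\le t\le 1\,,
\]
is a martingale starting at zero, and $\|Z(s,t)\|_2\le3(t-s)$. For $0<s<r<t<1$ put
\begin{align*}
\Gamma_2(s,t)&=\E\big[X(s,t]^2\,Y(s,t]^2\big]-(t-s)^2\,,\\
\Gamma_3(s,r,t)&=\E\big[X(s,r]\,Y(s,r]\,X(r,t]\,Y(r,t]\big]\,.
\end{align*}
We denote by $\|\Gamma_k\|$ the $L^2$-norm over the ordered times.

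For $k=2,3$, the number $\Gamma_k(\bfx)$ is a fixed linear combination of fourth derivatives of $\psi(\bfx;\cdot)$ at the origin. Choose $a>0$ such that $g\ge c$ on $[-a,a]$. Since $X$ and $Y$ are Gaussian processes, $\psi(\bfx;\cdot)$ is entire and is bounded by $C$ on the polydisc of radius $\ex a$. Its Taylor polynomial $\psi_n$ of degree $n\ge4$ therefore approximates it within $C\ex^{-n}$ on the cube $[-a,a]^{2k}$. By Markov's inequality for polynomials, the fourth derivatives of $\psi_n$ are at most $Cn^8$ times its supremum on the cube. By expansion in Legendre polynomials, this supremum is at most $Cn^{2k}$ times its $L^2$-norm on the cube. Integration over $\bfx$ gives the following.

\begin{lemma}\label{lem:mom}
For $k=2,3$ and all $n\ge4$ we have $\|\Gamma_k\|\le Cn^{14}\big(D_k^{1/2}+\ex^{-n}\big)$.
\end{lemma}

\subsection{Three time points}
The martingale property yields
\[
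\Gamma_3(s,r,t)=\E\big[(A(s,r]+Z(s,r))\,A(r,t]\big]\,.
\]
Fix $t,h\in(0,1)$ and $\theta\in[0,h)$. Put $s_i=\theta+ih$ and $Z_i=Z(s_{i-1},s_i)$, and let sums run over those $i\ge1$ for which $s_i\le t$. Since $A(t)^2/2=\int_0^tA(r,t]\rho(r)\,dr$ and $|\rho|\le1$,
\[
\Big|\frac12A(t)^2-\sum_iA(s_{i-1},s_i]\,A(s_i,t]\Big|\le3h\,.
\]
The $Z_i$ are orthogonal and $\E[Z_iA(s_{i-1})]=0$. Hence
\begin{align*}
\Big|\sum_i\E\big[Z_iA(s_i,t]\big]\Big|
&=\Big|\E\Big[A(t)\sum_iZ_i\Big]-\sum_i\E\big[Z_iA(s_{i-1},s_i]\big]\Big|\\
&\le3\sqrt h\,\|A(t)\|_2+3h\le\frac14\E[A(t)^2]+12h\,.
\end{align*}
It follows that $\E[A(t)^2]\le4\sum_i\Gamma_3(s_{i-1},s_i,t)+60h$. We average this over $\theta\in[0,h)$, then over $t\in(0,1)$ and $h\in[h_0,2h_0]$, where $h_0=\vep^2/240$. With
\[
E_\vep=\{(s,r,t):0<s<r<t<1\,,\ h_0\le r-s\le2h_0\}\,,
\]
the result is
\begin{equation}\label{eq:G3}
\int_{E_\vep}\frac{\Gamma_3(s,r,t)}{r-s}\,ds\,dr\,dt\ge\frac{h_0}4\,(\Delta^2-120h_0)\ge\frac{\vep^4}{1920}\,.
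\end{equation}
By the Cauchy--Schwarz inequality, the left-hand side is at most $h_0^{-1/2}\|\Gamma_3\|$. Thus $\|\Gamma_3\|\ge c\,\vep^5$, and Lemma~\ref{lem:mom} with $n=\lceil6\ell\rceil$ proves the lower bound in \eqref{eq:three}:

\begin{proposition}
If $(X,Y)\in\mathcal B$, $\Delta\ge\vep$ and $\vep$ is small, then $D_3\ge c\,\vep^{10}\ell^{-28}$.
\end{proposition}

\subsection{Two time points}
Here we compare many time scales. For $h>0$ let
\[
v(h)=h^{-2}\int_\R\E\big[A(s,s+h]^2\big]\,ds\,.
\]
The quantity $h^{-1}\int_{-h}^{t-h}A(s,s+h]\,ds=h^{-1}\int_{t-h}^tA(s)\,ds$ is within $h$ of $A(t)$, so
\begin{equation}\label{eq:v}
\Delta\le\sqrt{v(h)}+h\,.
\end{equation}
The parallelogram law gives
\begin{equation}\label{eq:par}
h^{-2}\int_\R\E\big[(A(s,s+h]-A(s-h,s])^2\big]\,ds=4\,\big(v(h)-v(2h)\big)\,.
\end{equation}
For $0<s<t=s+h<1$, It\^o's formula and the martingale property of $Z$ show that
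\begin{align*}
\Gamma_2(s,t)&=4\,\E\int_s^tX(s,r]\,Y(s,r]\,\rho(r)\,dr\\
&=2\,\E\big[A(s,t]^2\big]+4\,\E\big[Z(s,t)\,(A(s,t]-A(s-h,s])\big]\,.
\end{align*}
We solve for $\E[A(s,t]^2]$, integrate over $s\in(0,1-h)$, and apply the Cauchy--Schwarz inequality and \eqref{eq:par}. The other values of $s$ contribute at most $2h$ to $v(h)$. Therefore
\begin{equation}\label{eq:ric}
v(h)\le b(h)+12\sqrt{v(h)-v(2h)}\,,\qquad b(h)=2h+h^{-2}\int_0^{1-h}|\Gamma_2(s,s+h)|\,ds\,.
\end{equation}

Let $m=\lceil2400\,\vep^{-2}\rceil$ and suppose that $\|\Gamma_2\|\le128^{-m}$. With $h_j=\theta2^{-j}$ we have
\[
\int_{1/2}^1\sum_{j=m}^{2m}\big(b(h_j)-2h_j\big)\,d\theta\le4\sum_{j=m}^{2m}8^j\,\|\Gamma_2\|\le5\cdot2^{-m}\,.
\]
So there is a $\theta\in[1/2,1]$ for which $b(h_j)\le12\cdot2^{-m}\le\vep^2/8$ whenever $m\le j\le2m$. For these $j$, \eqref{eq:v} gives $v_j:=v(h_j)\ge\vep^2/4$. Now \eqref{eq:ric} implies $v_j^2\le576\,(v_j-v_{j-1})$, and hence
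\[
\frac1{v_{j-1}}-\frac1{v_j}\ge\frac1{576}\,,\qquad m<j\le2m\,.
\]
Summation yields $4\vep^{-2}\ge1/v_m\ge m/576$, which contradicts the choice of $m$. Thus $\|\Gamma_2\|>128^{-m}$, and Lemma~\ref{lem:mom} with $n=10m$ proves the lower bound in \eqref{eq:two}:

\begin{proposition}
If $(X,Y)\in\mathcal B$, $\Delta\ge\vep$ and $\vep$ is small, then $D_2\ge\exp(-C\vep^{-2})$.
\end{proposition}

\section{Pairs with small distance covariance}\label{sec:3}
\subsection{One time point}
\begin{example}
Let $p(t,x,y)$ be the density of planar Brownian motion, and let $\phi\ge0$ be a nonzero smooth function with compact support in $(0,1)\times\R^2$. Put
\[
p^\pm=p\pm\partial_x\partial_y\phi\,,\qquad\rho^\pm=\pm\big(\partial_t\phi-\tfrac12\nabla^2\phi\big)/p^\pm\,.
\]
After multiplying $\phi$ by a small constant, we have $p^\pm>0$ and $|\rho^\pm|\le1/2$. Moreover,
\[
\partial_tp^\pm=\tfrac12\nabla^2p^\pm+\partial_x\partial_y(\rho^\pm p^\pm)\,.
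\]
This equation is uniformly parabolic with smooth coefficients, and it is the heat equation outside a compact set. By uniqueness, $p^\pm$ is the density of the diffusion with generator $\frac12\nabla^2+\rho^\pm\partial_x\partial_y$ started at the origin. Choose the sign $\xi$ by a fair coin at time zero. The resulting pair belongs to $\mathcal B$, and $(X(t),Y(t))$ has the density $p(t,\cdot)$, so that $D_1=0$. On the other hand, $\E[\xi A(t)]=\int\phi(t,x,y)\,dx\,dy$, so that $\Delta>0$. This proves \eqref{eq:one}.
\end{example}

For more time points, the plan is as follows. We start with a small correlation which is random but constant in time. It produces a fourth cumulant. We add an independent component which cancels this cumulant at most configurations of times, at the price of new cumulants of higher order. A further component cancels these, and so on. The order of the remaining error doubles at each step, as in Newton's method.

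\subsection{Products of step functions}
Fix a large even integer $L$ and integers $1\le w\le M\le\ex^L$, and put
\[
S=L+M/w\,,\qquad J=\lceil\log_2L\rceil\,.
\]
Up to Proposition~\ref{prop:con}, all constants are absolute. The interval $[0,1]$ will be divided into $M$ cells. For $z=(z_0,a_1,b_1,\ldots,a_M,b_M)\in\mathbb C^{2M+1}$ let $\mu_r(z)=a_rb_r$. If $(a_r,b_r)$ is the frequency in cell $r$, then $\mu_r$ is the factor which multiplies the correlation in the characteristic function. We need a substitute for $\mu_r$ which is of moderate size when $z$ is white noise.

For $1\le r<q\le M$, let $a_r^-$ be the mean of the $a_i$ with $\max(1,r-w+1)\le i\le r$. Let $b_r^+$ be the mean of the $b_i$ with $r\le i\le\min(q-1,r+w-1)$. Define
\begin{equation}\label{eq:m}
m_r^q(z)=a_rb_r^++(b_r-b_r^+)\,a_r^-=\mu_r(z)-(a_r-a_r^-)(b_r-b_r^+)\,,
\end{equation}
and put $m_r^q=0$ for $r\ge q$. For $r<q$ we have $m_r^q=\mu_r$ unless the frequency changes on \emph{both} sides of $r$. We measure the total discrepancy by
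\[
\delta(z)=\max_{q:\,\mu_q(z)\ne0}\ \sum_{r\le q}|\mu_r(z)-m_r^q(z)|\,,\qquad\max\emptyset=0\,.
\]

By Hardy's and Young's inequalities, the maps $a\mapsto a^-$ and $b\mapsto b^+$ have norm at most $3$ on $\ell^2$. Their squared Hilbert--Schmidt norms are at most $\sum_{r\le M}1/\min(r,w)\le2S$. Thus, for each $q$, there are matrices $U_i,H_i$ with
\begin{equation}\label{eq:UH}
m_r^q(z)=\sum_{i=1}^2(U_iz)_r(H_iz)_r\,,\qquad\|U_i\|\le4\,,\quad\|H_i\|\le3\,,\quad\|H_i\|_{\rm HS}^2\le2S\,.
\end{equation}
From \eqref{eq:m} we also get
\begin{equation}\label{eq:l1}
\sum_r|\mu_r(z)|\le|z|^2/2\,,\qquad\sum_r|m_r^q(z)|\le8|z|^2\,,\qquad\delta(z)\le9|z|^2\,.
\end{equation}

\subsection{Gaussian polynomials}
All polynomials below are holomorphic. Let $\zeta\in\R^{2M+1}$ have iid $N(0,2J)$ coordinates. Let $G\in\mathbb C^{2M+1}$ be independent of $\zeta$, with iid circular complex normal coordinates and $\E|G_i|^2=2J^2$. Primes denote independent copies. We often use the mean value property: adding an independent circular Gaussian vector to the argument of a polynomial and averaging over it leaves the polynomial unchanged. For $1\le k\le L/2$ write
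\[
[f]_k=\|f(G+\zeta)\|_{L/k}\,.
\]

Part (b) of the next lemma is a Bernstein--Markov inequality of the kind proved by Eskenazis and Ivanisvili \cite{ei}; see also \cite{cclz}. We give a proof because the dependence on the exponent matters here.

\begin{lemma}\label{lem:poly}
Let $f$ have degree at most $k$, where $1\le k\le L/2$, and put $p=L/k$. Let $V$ be a possibly degenerate Gaussian vector independent of $G$. Then\\
{\rm(a)} $\|f(\theta G+V)\|_p\le\theta^k\|f(G+V)\|_p$ for $\theta\ge1$;\\
{\rm(b)} $\big\||\nabla f(G+V)|\big\|_p\le\ex\,k\,J^{-1}L^{-1/2}\,\|f(G+V)\|_p$;\\
{\rm(c)} $|f(z)|\le\ex^k\|f(G)\|_p$ for $|z|^2\le L$.
\end{lemma}
\begin{proof}
The $L^p$-valued polynomial $y\mapsto y^kf(G/y+V)$ has constant norm on $|y|=1$. The maximum principle at $y=1/\theta$ gives (a).

For $|y|=k^{-1/2}$, the vector $G+yG'$ has the law of $\sqrt{1+1/k}\,G$. By (a) and Cauchy's estimate,
\[
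\|G'\cdot\nabla f(G+V)\|_p\le\sqrt{\ex k}\,\|f(G+V)\|_p\,.
\]
A standard complex normal variable has $L^p$-norm at least $\sqrt{p/(2\ex)}$. Hence the left-hand side is at least $J\sqrt{p/\ex}\,\||\nabla f(G+V)|\|_p$, which proves (b).

Finally, a shift of the Gaussian density, Jensen's inequality and circular symmetry give
\[
\E|f(G)|^p=\ex^{-|z|^2/(2J^2)}\,\E\big|f(z+G)\,\ex^{-\bar z\cdot G/(pJ^2)}\big|^p\ge\ex^{-L}|f(z)|^p\,.\qedhere
\]
\end{proof}

We bound cumulants by the Hamilton--Jacobi method of Brydges and Kennedy \cite{bk}.

\begin{lemma}\label{lem:cum}
Let $n\ge1$. For $0\le i\le n$ let $f_i$ have degree at most $k_i\ge1$, and assume that $k=\sum_ik_i\le L/2$. Then the joint cumulant $\kappa(z)=\kappa(f_0,\ldots,f_n)(z)$ of the variables $f_i(z+\zeta)$ is a polynomial of degree at most $k-2n$, and
\[
\frac1{n!}\,\|\kappa(G)\|_{L/k}\le\Big(\frac C{JL}\Big(\frac kn\Big)^2\Big)^n\prod_{i=0}^n[f_i]_{k_i}\,.
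\]
\end{lemma}
\begin{proof}
As a formal power series in $\nu$, the function $W=\log\E\exp(\sum_i\nu_if_i(z+\sqrt\tau\zeta))$ satisfies $\partial_\tau W=J(\nabla^2W+\nabla W\cdot\nabla W)$. Let $\kappa_I(\tau,z)$ be its coefficient of $\prod_{i\in I}\nu_i$, and put $k_I=\sum_{i\in I}k_i$. For $|I|\ge2$ we have $\kappa_I(0,\cdot)=0$, so
\[
\kappa_I(\tau,z)=J\sum_{I',I''}\int_0^\tau\E\big[(\nabla\kappa_{I'}\cdot\nabla\kappa_{I''})(s,z+\sqrt{\tau-s}\,\zeta)\big]\,ds\,.
\]
The sum is over the ordered partitions of $I$ into two nonempty sets. The bound on the degree follows by induction.

Put $v_I(\tau)=\|\kappa_I(\tau,G+\sqrt{1-\tau}\,\zeta)\|_{L/k_I}$ and $\beta=2\ex^2/(JL)$. Jensen's inequality gives $v_{\{i\}}\le[f_i]_{k_i}$. Together with H\"older's inequality and Lemma~\ref{lem:poly}(b), it also gives
\[
v_I(\tau)\le\frac\beta2\sum_{I',I''}k_{I'}k_{I''}\int_0^\tau v_{I'}(s)\,v_{I''}(s)\,ds\,.
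\]
Let $\pi_I$ be the sum over all trees on $I$ of the product of $k_ik_j$ over the edges $\{i,j\}$. Cutting one edge shows that $(|I|-1)\pi_I=\frac12\sum_{I',I''}k_{I'}k_{I''}\pi_{I'}\pi_{I''}$. By induction,
\[
v_I(\tau)\le(\beta\tau)^{|I|-1}\pi_I\prod_{i\in I}[f_i]_{k_i}\,.
\]
Take $\tau=1$ and $I=\{0,\ldots,n\}$. Cayley's formula gives $\pi_I=k^{n-1}\prod_ik_i\le k^n(k/n)^n$, and $n!\ge(n/\ex)^n$ completes the proof.
\end{proof}

The last lemma controls the cost of replacing $\mu$ by $m^q$.

\begin{lemma}\label{lem:sub}
Let $1\le n\le k/2$, $k\le L/2$ and $p=L/k$. For polynomials $c_\bfr$ of degree at most $k$, indexed by $\bfr\in\{1,\ldots,q-1\}^n$,
\[
\Big\|\sum_\bfr c_\bfr(G)\prod_{i=1}^nm^q_{r_i}(G)\Big\|_p\le\Big(CJ^2\sqrt{LS}\;\frac kn\Big)^n\max_\bfr\|c_\bfr(G)\|_p\,.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:UH}, the sum splits into $2^n$ terms $\Psi(G,G,G)$, where
\[
\Psi(z,z',z'')=\sum_\bfr c_\bfr(z)\prod_{i=1}^n(U^{(i)}z')_{r_i}(H^{(i)}z'')_{r_i}
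\]
and each $(U^{(i)},H^{(i)})$ is one of the two pairs in \eqref{eq:UH}. Put
\[
\theta=\frac n{2k}\,,\qquad\widetilde G=\frac G{\sqrt{1-2\theta}}\,,\qquad\widehat G=\sqrt{1-2\theta}\,G+\sqrt\theta\,(G'+G'')\,.
\]
Then $\widehat G$ has the law of $G$. The vector $(\widetilde G,G'/\sqrt\theta,G''/\sqrt\theta)-(\widehat G,\widehat G,\widehat G)$ is circular Gaussian and independent of $\widehat G$. The mean value property and Jensen's inequality therefore yield
\[
\|\Psi(G,G,G)\|_p\le\theta^{-n}\,\|\Psi(\widetilde G,G',G'')\|_p\,.
\]

Given $G$ and $G''$, the variable on the right is a homogeneous polynomial of degree $n$ in $G'$. It lies in the $n$th Wiener chaos, and its conditional $L^2$-norm is at most $(CJ)^n\sqrt{n!}\;\Sigma$, where
\[
\Sigma^2=\sum_\bfr|c_\bfr(\widetilde G)|^2\prod_i|(H^{(i)}G'')_{r_i}|^2\,.
\]
On the $n$th chaos one has $\|\cdot\|_p\le(p-1)^{n/2}\|\cdot\|_2$ for $p\ge2$; see \cite[Chapter~5]{janson}. Since $np\le L$, the conditional $L^p$-norm is at most $(CJ\sqrt L)^n\,\Sigma$.

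By Minkowski's inequality given $G''$, followed by H\"older's inequality,
\[
\|\Sigma\|_p\le\max_\bfr\|c_\bfr(\widetilde G)\|_p\,\prod_i\big\||H^{(i)}G''|\big\|_{np}\,.
\]
Lemma~\ref{lem:poly}(a) gives $\|c_\bfr(\widetilde G)\|_p\le\ex^n\|c_\bfr(G)\|_p$. By Gaussian concentration, each factor of the product is at most $CJ(\|H^{(i)}\|_{\rm HS}+\sqrt L\,\|H^{(i)}\|)\le CJ\sqrt S$. Multiplying these bounds proves the lemma.
\end{proof}

\subsection{Cancelling the cumulants}
In this subsection, series in $\lambda$ are formal and are truncated after $\lambda^{L/2}$. Expectations act on their coefficients. Consider a family
\[
f_q=\sum_{k=1}^{L/2}\lambda^kf_{q,k}\,,\qquad1\le q\le M\,.
\]
We call it \emph{admissible} if $f_{q,k}$ is a polynomial of degree at most $k$, with real coefficients, in $z_0$ and the $(a_r,b_r)$ with $r<q$. Grouping the terms of the cumulant expansion by their largest time index, we obtain
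\begin{equation}\label{eq:log}
\log\E\exp\Big(\sum_q\nu_qf_q(z+\zeta)\Big)=\sum_q\nu_q\big(\E f_q(z+\zeta)+N_q(z,\nu)\big)\,,
\end{equation}
where the coefficient of $\lambda^k$ in $N_q(z,\nu)$ is
\begin{equation}\label{eq:N}
\sum_{1\le n\le k/2}\ \sum_{k_0+\cdots+k_n=k}\ \sum_{r_1,\ldots,r_n\le q}
\frac{\kappa(f_{q,k_0},f_{r_1,k_1},\ldots,f_{r_n,k_n})(z)}{n!\,(1+\#\{i:r_i=q\})}\;\nu_{r_1}\cdots\nu_{r_n}\,.
\end{equation}
Writing $N^j$ for the series associated with $f^j$, we define $f^1,\ldots,f^J$ by
\[
f_q^1=\lambda z_0\,,\qquad F_q^j(z)=N_q^j(z,m^q(z))\,,\qquad f_q^{j+1}(z)=-\E F_q^j(z+i\zeta)\,.
\]
These families are admissible, by the degree bound in Lemma~\ref{lem:cum} and the symmetry of $\zeta$. Since $\zeta+i\zeta'$ is circular, $\E f_q^{j+1}(z+\zeta)=-F_q^j(z)$. By induction, $N^j$ contains no power of $\lambda$ below $2^j$, so that $N^J=0$. Adding the identities \eqref{eq:log} over $j$, we find for $z_0=0$ that
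\begin{equation}\label{eq:prod}
\prod_{j=1}^J\E\exp\Big(\sum_q\mu_q(z)f_q^j(z+\zeta)\Big)=\ex^{Q}\,,
\end{equation}
where
\[
Q=\sum_kQ_k\lambda^k=\sum_{j<J}\sum_q\mu_q(z)\big(N_q^j(z,\mu(z))-N_q^j(z,m^q(z))\big)\,.
\]

Next we estimate $\alpha_k^j=\max_q[f^j_{q,k}]_k$. The vector $G+\zeta+i\zeta'$ has the law of $\sqrt{1+2/J}\,G$. Hence Lemmas~\ref{lem:poly}(a), \ref{lem:cum} and \ref{lem:sub} give
\[
\alpha_k^{j+1}\le\ex^{k/J}\sum_{n\ge1}\Big(\Lambda\Big(\frac kn\Big)^3\Big)^n\sum_{k_0+\cdots+k_n=k}\alpha^j_{k_0}\cdots\alpha^j_{k_n}\,,\qquad\Lambda=C_0J\sqrt{S/L}\,,
\]
for a sufficiently large absolute constant $C_0\ge1$. Since $y^3\le6\ex^y$ for $y\ge0$,
\begin{equation}\label{eq:loss}
(k/n)^{3n}\le(6\cdot8^j)^n\exp(2^{-j}k)\,.
\end{equation}
Introduce radii and norms
\[
R_{j+1}=R_j\exp(-2^{-j}-1/J)\,,\qquad\eta_j=\sum_k\alpha_k^jR_j^k\,.
\]
Then $\eta_{j+1}\le\eta_j\sum_{n\ge1}(6\cdot8^j\Lambda\eta_j)^n$. We choose $R_1$ so that $\eta:=\eta_1=1/(432\Lambda)$. By induction,
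\begin{equation}\label{eq:eta}
6\cdot8^j\Lambda\eta_j\le1/9\,,\qquad\eta_j\le8^{1-j}\eta\,,\qquad1\le j\le J\,.
\end{equation}
Put $R=\ex^{-3}R_1$, so that $\ex R\le R_j$ for all $j\le J$. Since $\eta=R_1[z_0]_1$ and $[z_0]_1\le CJ\sqrt L$,
\begin{equation}\label{eq:R}
\eta\le CJ\sqrt L\,R\,,\qquad R\ge c\,J^{-2}S^{-1/2}\,.
\end{equation}

It remains to bound $Q$ when $|z|^2\le L$. If $\mu_q(z)\ne0$, then \eqref{eq:l1} gives
\[
\sum_{r_1,\ldots,r_n\le q}\Big|\prod_i\mu_{r_i}(z)-\prod_im^q_{r_i}(z)\Big|\le n(8L)^{n-1}\delta(z)\le(16L)^n\,\frac{\delta(z)}L\,.
\]
By \eqref{eq:N} and Lemmas~\ref{lem:poly}(c) and \ref{lem:cum}, the coefficient of $\lambda^k$ in $N_q^j(z,\mu(z))-N_q^j(z,m^q(z))$ then has modulus at most
\[
\frac{\delta(z)}L\,\ex^k\sum_{n\ge1}\Big(C_1\Big(\frac kn\Big)^3\Big)^n\sum_{k_0+\cdots+k_n=k}\alpha^j_{k_0}\cdots\alpha^j_{k_n}\,.
\]
Here $C_1$ does not depend on $C_0$, and we take $C_0\ge C_1$. Multiply by $R^k$ and sum over $k$. By \eqref{eq:loss} and \eqref{eq:eta}, the result is at most
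\[
\frac{\delta(z)}L\,\eta_j\sum_{n\ge1}(6\cdot8^jC_1\eta_j)^n\le C\,\frac{\delta(z)}L\,\eta_j\,\eta\,.
\]
We sum over $j$ and $q$, and use $\eta^2\le L/(SJ^2)$ and \eqref{eq:l1}. For large $L$ this gives
\begin{equation}\label{eq:Q}
\|Q\|:=\sum_k|Q_k|R^k\le C\eta^2\delta(z)\,\frac{|z|^2}L\le\min\Big(\frac{|z|^2}2\,,\,\frac LS\,\delta(z)\Big)\,.
\end{equation}

\subsection{The processes}
Take independent standard planar Brownian motions $B^1,\ldots,B^J$ and $(W_1,W_2)$. Take also independent standard normal variables $\xi^1,\ldots,\xi^J$, which are revealed at time zero. Put
\[
\zeta^j=\sqrt{2J}\,\Big(\xi^j\,,\ \big(\sqrt M\,B^j((r-1)/M,r/M]\big)_{r\le M}\Big)\,.
\]
These are independent copies of $\zeta$. Define
\[
\rho_q(\lambda)=\sum_{j=1}^Jf_q^j(\zeta^j)=\sum_{k=1}^{L/2}\lambda^k\rho_{q,k}\,,\qquad\lambda_*=\ex^{-4}R\,.
\]
On the cell $((q-1)/M,q/M]$, let $\rho$ be the point of $[-1/4,1/4]$ nearest to $\rho_q(\lambda_*)$. Admissibility makes $\rho$ predictable. By L\'evy's theorem,
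\begin{equation}\label{eq:XY}
(X,Y)=\frac1{\sqrt{2J}}\sum_{j=1}^JB^j+\frac1{\sqrt2}\Big(W_1\,,\ \int_0^\cdot2\rho\,dW_1+\int_0^\cdot\sqrt{1-4\rho^2}\,dW_2\Big)
\end{equation}
is a pair in $\mathcal B$ with stochastic correlation $\rho$.

We first show that the truncation of $\rho$ rarely matters. Let $\beta_k=\max_q\|\rho_{q,k}\|_{L/k}$. The mean value property gives $\beta_k\le\sum_j\alpha_k^j$, and so $\sum_k\beta_kR^k\le2\eta\le1/4$. By Markov's inequality, the event
\[
\Omega=\{|\rho_{q,k}|\le\ex^{3k}\beta_k\mbox{ for all }q,k\}
\]
satisfies $\P(\Omega^c)\le ML\ex^{-3L}\le\ex^{-L}$. On $\Omega$ we have $|\rho_q(\lambda)|\le1/4$ for all complex $|\lambda|\le\ex\lambda_*$. In particular, no truncation occurs there.

Only the summand $j=1$ of $\rho_q$ depends on $\xi^1$, so $\E[\xi^1\rho_q(\lambda_*)]=\sqrt{2J}\,\lambda_*$. By H\"older's inequality, truncation changes this expectation by at most $2\eta\|\xi^1\|_4\,\ex^{-L/4}$. In view of \eqref{eq:R}, for large $L$ we get $\E[\xi^1A(t)]\ge t\sqrt J\,\lambda_*$, and hence
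\[
\Delta^2\ge J\lambda_*^2/3\ge c\,J^{-3}S^{-1}\,.
\]

Now let $u=(0,a_1,b_1,\ldots,a_M,b_M)$ be real, put $z=iu$, and consider
\[
\varphi(u)=\E\exp\Big(i\sqrt M\sum_r\big(a_rX((r-1)/M,r/M]+b_rY((r-1)/M,r/M]\big)\Big)\,.
\]
Integrating out $W_1,W_2$ and writing $\Theta=(2J)^{-1}\sum_ju\cdot\zeta^j$, we obtain
\[
\varphi(u)=\ex^{-|u|^2/4}\,\E\exp\Big(i\Theta+\sum_q\mu_q(z)\rho(q/M)\Big)\,.
\]
The last exponential has modulus at most $\ex^{|u|^2/8}$. In particular, $|\varphi(u)-\ex^{-|u|^2/2}|\le2\ex^{-L/8}$ when $|u|^2>L$.

Suppose that $|u|^2\le L$. Let $\Phi(\lambda)=\exp(\sum_q\mu_q(z)\rho_q(\lambda))$, and let $\Phi_*$ be the value at $\lambda_*$ of its Taylor polynomial of degree $L/2$. On $\Omega$, Cauchy's estimate gives
\[
|\Phi(\lambda_*)-\Phi_*|\le\ex^{|u|^2/8}\,\ex^{-L/2}\,.
\]
If $k_1+\cdots+k_n\le L/2$, then $\|\prod_i\rho_{q_i,k_i}\|_2\le\prod_i\beta_{k_i}$ by H\"older's inequality. Consequently $\|\Phi_*\|_2\le\ex^{|u|^2/8}$. Using the Cauchy--Schwarz inequality on $\Omega^c$, we arrive at
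\[
\big|\varphi(u)-\ex^{-|u|^2/4}\,\E[\ex^{i\Theta}\Phi_*]\big|\le3\ex^{-L/2}\,.
\]
For any polynomial $f$,
\[
\E\big[\ex^{iu\cdot\zeta/(2J)}f(\zeta)\big]=\ex^{-|u|^2/(4J)}\,\E f(z+\zeta)\,.
\]
By \eqref{eq:prod}, the number $\ex^{-|u|^2/4}\E[\ex^{i\Theta}\Phi_*]$ is therefore $\ex^{-|u|^2/2}$ times the truncated series $\ex^Q$ evaluated at $\lambda_*$. By \eqref{eq:Q}, it differs from $\ex^{-|u|^2/2}$ by at most
\[
\ex^{-|u|^2/2}\big(\ex^{\|Q\|}-1\big)\le\|Q\|\le\frac LS\,\delta(u)\,.
\]
We have proved the following.

\begin{proposition}\label{prop:con}
For every sufficiently large even $L$ and all integers $1\le w\le M\le\ex^L$, the pair \eqref{eq:XY} satisfies
\[
\Delta^2\ge\frac c{S\log^3L}\,,\qquad\big|\varphi(u)-\ex^{-|u|^2/2}\big|\le\frac LS\,\delta(u)+3\ex^{-L/8}
\]
for all real $u$ with $u_0=0$.
\end{proposition}

\subsection{The upper bounds}
Take $M=\lfloor\ex^L\rfloor$. Given $\bfx\in[0,1]^k$ and $\bfs,\bft\in\R^k$, put $n_j=\lfloor Mx_j\rfloor$ and $|\bfs|_1=\sum_j|s_j|$. Replacing each $x_j$ by $n_j/M$ changes $\psi$ by at most $2M^{-1/2}(|\bfs|_1+|\bft|_1)$. After this change, $\psi$ equals $\varphi(u)-\ex^{-|u|^2/2}$ with
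\[
a_r=M^{-1/2}\sum_{j:\,n_j\ge r}s_j\,,\qquad b_r=M^{-1/2}\sum_{j:\,n_j\ge r}t_j\,.
\]
By \eqref{eq:m}, each summand in $\delta(u)$ is at most $|\bfs|_1|\bft|_1/M$. Suppose that $\mu_q\ne0$ and that $\mu_r\ne m_r^q$ for some $r<q$. Then there are indices $j,j',j''$ with
\[
r-w<n_j<r\le n_{j'}<\min(r+w,q)\,,\qquad q\le n_{j''}\,.
\]
This requires three distinct times, two of them within $2w/M$ of each other, and it happens for at most $kw$ values of $r$. Let $E_k$ be empty for $k\le2$. For $k\ge3$, let $E_k$ consist of those $\bfx$ which have two coordinates within $2w/M$ of each other; its volume is at most $2k^2w/M$. Proposition~\ref{prop:con} gives
\begin{equation}\label{eq:psi}
|\psi(\bfx;\bfs,\bft)|\le\frac{2(|\bfs|_1+|\bft|_1)}{\sqrt M}+\frac LS\,|\bfs|_1|\bft|_1\,\frac{1+kw\,\mathbf 1_{E_k}(\bfx)}M+3\ex^{-L/8}\,.
\end{equation}
We square and integrate, using \eqref{eq:g} and $S\ge\max(L,M/w)$:
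\[
D_k\le Ck^8\big(\ex^{-L/4}+\mathbf 1_{\{k\ge3\}}\,L^2(w/M)^5\big)\,.
\]

For $K=2$ choose $w=M$. Then $\Delta^2\ge c/(L\log^3L)$ and $T^{(2)}\le C\ex^{-L/4}$. We can keep $\Delta\ge\vep$ with an even $L\ge c\,\vep^{-2}\ell^{-3}$. This gives the upper bound in \eqref{eq:two}.

For $K\ge3$ choose $L=2\lceil20\ell\rceil$ and $w=\lceil C_2M\vep^2\log^3L\rceil$. If $C_2$ is a large constant and $\vep$ is small, then $w\le M$ and $\Delta\ge\vep$. Moreover,
\[
T^{(\infty)}\le C\vep^{10}\ell^2(\log\ell)^{15}\le\vep^{10}\ell^3\,.
\]
This is the upper bound in \eqref{eq:three}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Testing with two or three observations per path}\label{sec:4}
The gap between two and three time points persists when distance covariance is replaced by any other statistic. Suppose that each of $n$ iid copies of a pair in $\mathcal B$ is observed at its own $k$ times. The times are iid uniform on $[0,1]$, independent of the paths, and recorded. We test independence against $\Delta\ge\vep$. The \emph{risk} of a test is its probability of false rejection plus its worst-case probability of false acceptance.

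For $k=3$, order the times of a copy as $s<r<t$ and compute
\[
\chi=\mathbf 1_{E_\vep}(s,r,t)\,\frac{X(s,r]\,Y(s,r]\,X(r,t]\,Y(r,t]}{r-s}\,.
\]
Under independence $\E\chi=0$, while \eqref{eq:G3} gives $\E\chi\ge\vep^4/320$ under every alternative. In both cases, H\"older's inequality gives $\E\chi^2\le C\vep^2$. We reject when the sample mean of $\chi$ exceeds $\vep^4/640$. By Chebyshev's inequality, the risk is at most $C\vep^{-6}/n$.

For $k=2$, take the pair used for the upper bound in \eqref{eq:two}. Outside an event of probability at most $4\ex^{-L/2}$, the ordered times satisfy $\min(x_1,x_2-x_1)\ge\ex^{-L/2}$. Fix such times. Let $V\in\R^4$ consist of the standardized increments of $X$ and $Y$ over $(0,x_1]$ and $(x_1,x_2]$. By \eqref{eq:psi},
\[
\big|\E\,\ex^{iy\cdot V}-\ex^{-|y|^2/2}\big|\le C(1+|y|^2)\,\ex^{-L/8}\,,\qquad y\in\R^4\,.
\]
The left-hand side is also at most $2\ex^{-|y|^2/8}$, because $V$ is Gaussian with covariance at least $I/4$ given the $B^j$ and $\xi^j$. We multiply the two bounds and apply Plancherel's theorem. The density of $V$ is then within $C\ex^{-L/16}$ of the standard normal density in $L^2$.

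Now use the Cauchy--Schwarz inequality on the ball $\{|y|^2\le\ex^{L/32}\}$, and $\E|V|^2=4$ outside it. This bounds the $L^1$-distance of the two densities by $C\ex^{-L/32}$. The law of the whole sample is therefore within $Cn\,\ex^{-L/32}$ of its null law in total variation. Recalling that $L\ge c\,\vep^{-2}\ell^{-3}$, we obtain the following.

\begin{proposition}
Consider the above testing problem in $\mathcal B$, with $\vep$ small. With three observation times per pair there is a test with risk at most $C\vep^{-6}/n$. With two observation times per pair, every test has risk at least $1-n\exp(-c\,\vep^{-2}\ell^{-3})$.
\end{proposition}

Some questions remain open. Theorem~\ref{thm:main} determines the exponents $2$ and $10$, but not the logarithmic factors. In particular, we do not know whether $\ell^{-3}$ can be removed from \eqref{eq:two}; in the proof it is the price of dividing the variance among $J$ components. We also have not shown that the sample size $\vep^{-6}$ is optimal for three observation times.

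\end{document}
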